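# Arbitrarily Varying Networks: The Worst-Case Cost of a Second Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Jaggi, Bakshi and Kosut studied multicast through omniscient adversarial relays when the source shares a secret with every node, and gave codes approaching the erasure bound. We ask what it costs to approach this bound when several honest sources hold independent secrets. We consider acyclic networks in which each link carries one packet of $N$ bits. With one source, standard hashing gives error probability $\delta$ with $O(\log(N/\delta))$ bits of redundancy. We show that a second source turns this logarithm into a square root. In every two-source network, efficient codes come within $\epsilon$ of any integer point of the erasure region with blocklength $O(\epsilon^{-2}\log(1/\delta))$ and secrets of $O(\epsilon^{-1}\log(1/\delta))$ bits. On an explicit ten-node network with one adversarial relay, every code needs both of these orders when $\epsilon$ and $\delta$ are small. Against one adversarial relay, we also achieve redundancy $O(N^{2/3}\log^{1/3}(N/\delta))$ for any fixed number of sources, and the optimal square-root order if relays have in-degree at most two. Constants depend on the network.

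## I. Introduction

A malicious relay can always remain silent. No code can therefore beat the *erasure bound*, obtained by deleting the worst set of relays that the adversary might control. Without shared randomness the capacity can be smaller than this bound, and linear codes can be suboptimal [2]. Tian *et al.* [1] let the source share an independent secret with each node. Nodes can then check the linear combinations they receive and discard the false ones. Their codes have blocklength $\Theta(1/\epsilon^2)$ for rate gap and error probability $\epsilon$.

This method needs one linear hash function that applies to everything being mixed. A single source supplies such a function. Two sources with independent secrets and no incoming links cannot agree on one. This paper asks how expensive it is to check a mixture of their data.

Earlier work on several sources does not face this question. For link-based adversaries, Dikaliotis *et al.* [3] achieve capacity with independent secrets and logarithmic headers. There, only destinations verify, and they treat each source separately. Homomorphic authentication [4] has been extended to several sources using computational assumptions [5], and also using a trusted controller [6]. Sayyari and Langberg [7] handle node-based adversaries without pre-shared secrets, under connectivity conditions. We know of no earlier polynomial lower bound on redundancy or secret length in the model of [1] or its multi-source version.

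We determine the worst-case cost for two sources up to constant factors. The redundancy is of order $\sqrt{N\log(1/\delta)}$, and longer secrets do not reduce it. Secrets of order $\epsilon^{-1}\log(1/\delta)$ bits are needed, and longer blocks do not shorten them. We then show that, against one adversarial relay, the exponent of $N$ never exceeds $2/3$, however many sources there are.

The closest ideas come from simultaneous message passing, where testing equality with private coins costs $\Theta(\sqrt n)$ bits [8]–[10]. Our first scheme uses the row-and-column idea of those protocols. Our converse builds on the repeated sampling arguments of Babai and Kimmel [10] and of Bottesch, Gavinsky and Klauck [11]. Their theorems do not apply directly. A network code need not add packets or perform any test, a relay may attach a proof to its output, and the adversary cannot choose the sources' inputs. We also need the sharp dependence on $\delta$. Our $N^{2/3}$ scheme adapts the Aaronson–Wigderson inner-product protocol [12], whose private-coin version is in [11, Section 9]. It combines this protocol with a sum-of-squares test in the spirit of Behrend [13] and of polytope codes [2], and with information checking [14], [15].

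Section II explains the difficulty on an example. Sections III and IV give the model and results, Section V constructs the codes, and Section VI discusses extensions and what remains open. Proofs of the theorems are in the appendices.

## II. An Illustrative Example

The network $\mathcal G^*$ has sources $s_1,s_2$ and relays $a,v,b,u_1,u_2$, one of which may be adversarial. Each of the destinations $t_1,t_2,t_3$ wants both messages. The table lists all links, with repetitions denoting parallel links.

| Node | Has links from | Node | Has links from |
|---|---|---|---|
| $a$ | $s_1,s_2$ | $u_2$ | $s_2$ |
| $v$ | $a,s_1$ | $t_1$ | $v,v,u_1,u_1,s_2$ |
| $b$ | $v$ | $t_2$ | $b,u_2,s_1,s_1$ |
| $u_1$ | $s_1,s_1$ | $t_3$ | $b,a,s_1,s_2$ |

Let $s_1$ hold symbols $x_1,x_1'$ and let $s_2$ hold $x_2$. Relay $u_i$ forwards the message of $s_i$. Relay $a$ sends $y=x_1+x_2$ on both its links. Node $v$ receives $y$ and $x_1'$ and passes both to $t_1$. The link $(s_1,t_3)$ carries $x_1+x_1'$, and the other source-to-destination links deliver the source's whole message.

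Node $v$ must choose what to send to $b$. If $u_2$ has failed, which $v$ cannot see, then $t_2$ needs $y$. If $a$ has failed, then $t_3$ needs $x_1'$. Sending $y$ when it is correct, and $x_1'$ otherwise, survives the deletion of any one relay. So the rate pair $(2,1)$ meets the erasure bound, and this code requires $v$ to check $y$.

### A. Previous Work

If one source held all the symbols, it could send $v$ encrypted values $\varphi(x_1),\varphi(x_2)$ of a secret linear hash. Node $v$ would compare their sum with $\varphi(y)$, as in [1], [4]. With independent secrets, $v$ obtains $\varphi_1(x_1)$ and $\varphi_2(x_2)$ for unrelated functions. These usually say nothing about $y$.

### B. Our Model and Scheme Sketch

Write each symbol as a $D\times D$ matrix over $\mathbb F_{2^w}$, so that $N\approx D^2w$. Source $s_i$ shares a random vector $\alpha_i$ with $v$. The sources send encrypted versions of $\alpha_1^{\mathsf T}x_1$ and $x_2\alpha_2$, and $v$ tests whether
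$$\alpha_1^{\mathsf T}y\,\alpha_2=(\alpha_1^{\mathsf T}x_1)\alpha_2+\alpha_1^{\mathsf T}(x_2\alpha_2).$$
A false $y$ passes with probability at most $2^{1-w}$, and the cost is $O(Dw)=O(\sqrt{Nw})$ bits. Our converse shows that no code on $\mathcal G^*$ does substantially better.

## III. Definitions and Network Model

### A. Definitions

Logarithms are binary. A *network* $\mathcal G$ is a directed acyclic multigraph with sources $s_1,\dots,s_k$ and a nonempty set of destinations. Sources have no incoming links and destinations have no outgoing links. The other nodes are *relays*.

Let $\mathcal G_Z$ be the network with a set $Z$ of relays deleted. The *erasure region* for $z$ adversarial relays consists of the nonnegative vectors $(r_1,\dots,r_k)$ such that
$$\sum_{i\in I}r_i\le \text{min-cut}(\{s_i:i\in I\},t;\mathcal G_Z)$$
for every set $I$ of source indices, every destination $t$, and every $Z$ with $|Z|\le z$.

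### B. Network Model

**Code:** Each link carries one packet of $N$ bits. Each node acts once, after its incoming packets have arrived, and may use finitely many private coins. Every destination estimates all the messages $M_1,\dots,M_k$.

**Shared secrets:** Source $s_i$ shares a uniform string $K_{i,v}$ with each non-source node $v$. These strings are mutually independent and independent of the messages. There is no other shared randomness.

**Adversary model:** The adversary controls a fixed set $Z$ of at most $z$ relays, unknown to the other nodes. He has unlimited computing power and knows the code, the messages and the secrets of $Z$. The sources act first, and the remaining nodes act in a topological order of his choice. He sees every packet as it is sent.

**Code metrics:** Fix an integer point $(r_1,\dots,r_k)$ of the erasure region. A code has

- *redundancy* $\rho$, a nonnegative integer, if each $M_i$ has at least $r_iN-\rho$ bits;
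- *secret length* $\kappa$ if each $K_{i,v}$ has at most $\kappa$ bits;
- *error* $\delta=2^{-\lambda}$ if, under every attack, all destinations decode correctly with probability at least $1-\delta$.

Our codes meet the error requirement for every choice of messages. Our converse assumes it only on average over independent uniform messages. Constants in $O(\cdot)$ may depend on the network and the rate point. A code is *efficient* if all nodes run in time polynomial in $N$.

## IV. Main Results

We first state achievability for general networks.

**Theorem 1.** *Fix a network with $k\ge2$ sources, any $z$, and an integer point of the erasure region. For all $1\le\lambda\le N$ there is an efficient code with error $2^{-\lambda}$ and*
$$\rho,\ \kappa=O\big(N^{1-1/k}\lambda^{1/k}\big).$$

Our main result is a matching converse for two sources. It covers nonlinear and randomized codes.

**Theorem 2.** *Consider $\mathcal G^*$ with $z=1$ and rate point $(2,1)$, and let $10\le\lambda\le N/4$. Every code with error $2^{-\lambda}$ and $\rho+8\le N/100$ satisfies*
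$$(\rho+8)\cdot\min\{\rho+8,\ \kappa\}>\frac{N\lambda}{100}.$$

**Corollary 2.1.** *In the same network and at the same rate point, let $0<\epsilon\le1/200$ and $0<\delta\le2^{-28}$. Among codes with $\rho\le\epsilon N$ and error $\delta$:*

- *the least blocklength, allowing secrets of any length, is $\Theta(\epsilon^{-2}\log(1/\delta))$;*
- *the least secret length, allowing any blocklength, is $\Theta(\epsilon^{-1}\log(1/\delta))$.*

*The two orders are achieved simultaneously, at every integer point of the erasure region of every two-source network.*

The exponent in Theorem 1 tends to one as $k$ grows. Against one adversarial relay this can be avoided.

**Theorem 3.** *Fix a network with any number of sources, let $z=1$, and fix an integer point of the erasure region. For all $1\le\lambda\le N$ there are efficient codes with error $2^{-\lambda}$ and*

*(a) $\rho,\kappa=O(\sqrt{N\lambda})$, if every relay has at most two incoming links;*

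*(b) $\rho,\kappa=O\big(N^{2/3}(\lambda+\log N)^{1/3}\big)$, without any degree restriction.*

The network $\mathcal G^*$ satisfies the condition in (a), and idle sources can be added to it. Part (a) is therefore optimal in the worst case for every $k\ge2$.

## V. Coding with Independent Secrets

Each scheme has a word length $w\ge\lambda+C_0$, where $C_0$ is a large constant, and a header of $h\ge w$ bits. We assume $h\le N$, since otherwise empty messages meet the claimed bounds.

### A. Common components

**Linear combinations:** The messages are divided into symbols $x_1,\dots,x_r$, of which $r_i$ belong to $s_i$. A packet contains a coefficient vector $c$ and a payload $y$.

A link $e$ leaving a source carries a fixed combination $c_e$ of that source's symbols. Put $\mathcal C_e=\{0,c_e\}$. For a link $e_0$ leaving a relay, fix a coefficient $\beta_{e,e_0}$ for each link $e$ entering that relay, and put
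$$\mathcal C_{e_0}=\Big\{\sum_e\beta_{e,e_0}c_e:\ c_e\in\mathcal C_e\Big\}.$$
The header names an element of this set, using $O(1)$ bits. A packet on $e$ is *correct* if $c\in\mathcal C_e$ and $y=\sum_jc_jx_j$. An honest relay replaces rejected or empty packets by $(0,0)$ and sends $\sum_e\beta_{e,e_0}(c_e,y_e)$ on $e_0$. Malformed packets are always rejected.

**Lemma 4.** *There is a constant $q_0$ such that, from any $q_0$ distinct elements of any field, the coefficients can be chosen with the following property. If honest nodes accept only correct packets, and accept all nonempty packets from honest nodes, then every destination receives coefficient vectors of rank $r$.*

Here an honest node sends an empty packet only in place of $(0,0)$.

**Bulletins:** Each source $s_i$ also distributes a string $\Pi_i$, its *bulletin*. An honest node must not pass on a copy that a later node would reject, so we nest the authentication tags [16].

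Fix a topological order $v_1,\dots,v_n$ of the non-source nodes. The secret $K_{i,v_j}$ contains a random affine Toeplitz map $H_{i,j}$ with $w$ output bits. Such maps have uniform, pairwise independent values and take $O(|\Pi_i|+w)$ bits to describe. The source appends
$$T_j=H_{i,j}(\Pi_i,T_{j+1},\dots,T_n),\qquad j=n,n-1,\dots,1.$$
Node $v_j$ *holds* the bulletin if some received copy satisfies the $j$th equation. It then forwards one such copy on all outgoing links. Anything in $\Pi_i$ that is addressed to a node $v$ is encrypted with a fresh one-time pad from $K_{i,v}$.

### B. The code for Theorem 1

Let $w=\lceil\lambda\rceil+C_0$, $F=\mathbb F_{2^w}$ and $D=\lceil(N/w)^{1/k}\rceil$. A symbol or payload consists of $\lfloor(N-h)/w\rfloor$ elements of $F$. Pad it with zeros to a $k$-dimensional array of side $D$, and regard it as a $k$-linear form on $F^D$.

**Source encoder:** The secret $K_{i,v}$ contains a uniform vector $\alpha_{i,v}\in F^D$. For each $v$ and each of its own symbols, $s_i$ substitutes $\alpha_{i,v}$ for the $i$th argument. It addresses the resulting $D^{k-1}$ field elements to $v$ in its bulletin.

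**Verification at relays and destinations:** Put $\varphi_v(y)=y(\alpha_{1,v},\dots,\alpha_{k,v})$. Node $v$ knows all $k$ vectors, so from $\Pi_i$ it can compute $\varphi_v(x_j)$ for every symbol of $s_i$. It accepts $(c,y)$ if it holds the bulletin of every source involved in $c$ and
$$\varphi_v(y)=\sum_jc_j\varphi_v(x_j).\tag{1}$$

**Decoder:** Each destination solves the linear system formed by its accepted packets.

### C. The codes for Theorem 3

When $z=1$, all upstream neighbours of the adversarial relay are honest. It is then enough to check that each relay combined its inputs properly. We describe this check first, and then how the data it needs are delivered.

**Sum tests:** A relay with inputs $y_e$, $e\in J$, claims that $y_0=\sum_{e\in J}\beta_ey_e$, and may attach a *witness*. For each $e\in J$, the verifier has an independent random *probe* $\alpha_e$ and the *answer* $A(y_e)\alpha_e$. Here $A(y)$ is a matrix over a field $F$, determined by $y$.

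*Test (a), for $|J|\le2$.* Use the field and the $D\times D$ payloads of Section V-B with $k=2$. A probe is a uniform pair $(\xi,\eta)\in F^D\times F^D$, and its answer is $(\xi^{\mathsf T}y,\,y\eta)$. There is no witness. Write $J=\{e,e'\}$, allowing $e=e'$. The answers suffice to check
$$\xi_e^{\mathsf T}\Big(y_0-\sum_{e''\in J}\beta_{e''}y_{e''}\Big)\eta_{e'}=0.$$
If $J$ is empty, the verifier checks $y_0=0$.

*Test (b), for any $J$.* Let $w=\lceil\lambda+\log N\rceil+C_0$ and $D=\lceil(N/w)^{1/3}\rceil$. Payloads are now combined over the integers. A payload is a $D\times D$ array with entries in $[0,2^{Dw})$. Write $y[j,l,m]$ for the $j$th base-$2^w$ digit of entry $(l,m)$, with indices from $0$ to $D-1$. Define
$$P_{y,y'}(\sigma,\tau)=\sum_m\Big(\sum_{j,l}y[j,l,m]\sigma^j\tau^l\Big)\Big(\sum_{j,l}y'[j,l,m]\sigma^j\tau^{D-1-l}\Big).$$
The coefficient of $\tau^{D-1}$, evaluated at $\sigma=2^w$, is the integer inner product $\langle y,y'\rangle$.

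Let $F=\mathbb F_q$ for a prime $D^34^w<q\le2D^34^w$. A probe lists the powers $0,\dots,D-1$ of two independent uniform elements $\sigma,\tau\in F$. Its answer consists of the $2D^2$ values
$$\Big(\sum_jy[j,l,m]\sigma^j\Big)_{l,m},\qquad\Big(\sum_ly[j,l,m]\tau^{D-1-l}\Big)_{j,m}.$$
The verifier draws and answers a probe for $y_0$ itself. The witness lists $P_{y_e,y_{e'}}$ for all ordered pairs $e,e'\in J\cup\{0\}$. Each listed polynomial must have degree at most $2D-2$ in each variable and integer coefficients in $[0,q)$.

From the first half of answer $e$ and the second half of answer $e'$, the verifier computes $P_{y_e,y_{e'}}(\sigma_e,\tau_{e'})$ in $F$. It compares these values with the witness. It then reads the integer inner products from the witness and, with $\beta_0=-1$, checks over $\mathbb Z$ that
$$\sum_{e,e'\in J\cup\{0\}}\beta_e\beta_{e'}\langle y_e,y_{e'}\rangle=0.\tag{2}$$
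Each term involves only two inputs. This is why the exponent does not grow with $|J|$.

**Lemma 5.** *Both tests always accept the true sum with the true witness. Any other payload and witness, chosen independently of the probes, pass with probability $O(2^{-w})$.*

**Seals:** On a path $p\to u\to v$, node $p$ must deliver an answer to $v$ through $u$. Node $u$ must not learn the probe. It must still be able to check the answer, or a dishonest $p$ could discredit an honest $u$. We use a form of information checking [14], [15].

A *dealer* draws $\alpha$ from a prescribed distribution. Independently, it draws uniform vectors $\gamma,\alpha^*,\gamma^*$ and a uniform scalar $\Delta$ over $F$. With $\alpha'=\Delta\alpha+\alpha^*$ and $\gamma'=\Delta\gamma+\gamma^*$, the shares are
$$p:(\alpha,\gamma,\alpha',\gamma'),\qquad u:(\Delta,\alpha^*,\gamma^*),\qquad v:(\alpha,\gamma).$$
To *seal* a matrix $A$ known to $u$, node $p$ sends the *value* $S=A\alpha+\gamma$ together with $S'=A\alpha'+\gamma'$. Node $u$ checks
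$$S'=\Delta S+A\alpha^*+\gamma^*.\tag{3}$$
Given $S$, node $v$ can recover $A\alpha$.

**Source encoder:** Every source deals two independent seals for every pair of consecutive links, and addresses the shares to their owners in its bulletin. In the first seal, $\alpha$ is a probe. In the second, $\alpha$ is uniform and $A$ will be a row vector. Pairs that begin at another source are omitted.

**Forming packets:** To send $(c_e,y_e)$ on $e$, a node names a dealer $i_e$. A source names itself, and a relay names the first source whose bulletin it holds. A relay holding no bulletin sends an empty packet.

For each link $e_0$ following $e$, the sender uses that dealer's two seals for $(e,e_0)$. It seals $A(y_e)$, obtaining a value $S_e$. It then seals the row vector $(c_e,S_e)$, with $c_e$ represented by its index in $\mathcal C_e$, obtaining a value $\hat S_e$. Call $(i_e,c_e,S_e,\hat S_e)$ the *record* of $e$ for $e_0$.

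A relay sending on $e_0$ also attaches the set $J$ of incoming links it accepted, their records for $e_0$, and the witness.

**Verification and decoding:** Packets from sources are accepted. Node $v$ accepts a relay's packet on $e_0$ if all of the following hold.

1. It holds the bulletins of all dealers named, and $c_{e_0}=\sum_{e\in J}\beta_{e,e_0}c_e$.
2. The sender's own seals satisfy (3).
3. In each record, $\hat S_e$ is the right value for $(c_e,S_e)$. Node $v$ checks this with its share of the second seal.
4. The sum test passes with the answers recovered from the values $S_e$.

Destinations decode as before.

## VI. Discussion and Conclusion

Independent secrets suffice to approach the erasure bound with several sources, but a second source changes the worst-case overhead from logarithmic to polynomial. We close with four remarks.

- *A secret shared by the sources.* Suppose the sources have a common hidden point $\sigma_v\in F$ for each node $v$, as is automatic when $k=1$. In Section V-B, use $\varphi_v(y)=\sum_ly_l\sigma_v^l$ with $w=\lambda+\log N+O(1)$. Each source addresses $\sigma_v$ and the hashes of its symbols to $v$. The proof of Theorem 1 then gives $\rho,\kappa=O(\lambda+\log N)$, the usual cost of polynomial hashing. So the square root is caused by the absence of a short secret between the sources.

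- *More adversarial relays.* Theorem 2 extends to each $z>1$. Add $z-1$ copies of each $u_i$, and $z-1$ new relays that each join $s_1$ to $t_3$. Every destination then has $z+1$ relay-disjoint ways to obtain its missing symbols, so $(2,1)$ stays in the erasure region. In Appendix C, silence all copies of $u_i$ together, and silence the new relays during the attack from $a$.

- *Linear fingerprints cannot give Theorem 3(b).* Suppose a verifier of $x_1+\dots+x_k\in F^n$, with $k\ge2$, learns only the inner products of each $x_i$ with a subspace $V_i$. Let the $V_i$ be independent of each other and of the messages, with dimension at most $d$. An error orthogonal to $\bigcap_iV_i$ lies in $\sum_iV_i^\perp$, so it is consistent with an honest run on other messages. Suppose every nonzero error creates an inconsistency with probability at least $1/2$. We claim that $d=\Omega(n^{1-1/k})$.

  Draw $t=\lfloor(n-1)/(kd)\rfloor$ independent samples of each $V_i$. For a tuple consisting of one sample per source, the samples outside the tuple span a proper subspace. Apply the assumption to a nonzero error orthogonal to that subspace. With probability at least $1/2$, the tuple's intersection contains a vector outside the subspace. The intersections of all other tuples lie inside it, so the vectors obtained are linearly independent. They all lie in the span of the samples of $V_1$. Hence $t^k/2\le td$, which gives $n\le kd\,(1+(2d)^{1/(k-1)})$.

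- *What is not settled.* For $k\ge3$, outside the case of Theorem 3(a), the bounds do not match. The worst-case exponent lies between $1/2$ and $2/3$ for $z=1$, and between $1/2$ and $1-1/k$ in general. The converse does not cover multi-round codes that hide future source transmissions from the adversary. Unlike the codes of [1], ours are designed for a known topology, and their constants may be large.

## Appendix A: Proof of Lemma 4

Treat all coefficients, including those at the sources, as indeterminates. Each $\mathcal C_e$ becomes a set of polynomial vectors whose size is bounded independently of the field.

Fix $Z$, a destination $t$, and an element of $\mathcal C_e$ for each link leaving $Z$. Rejection corresponds to the element $0$. Propagate these vectors through the honest nodes.

By the max-flow min-cut theorem, $\mathcal G_Z$ has $r$ link-disjoint paths to $t$, with $r_i$ of them starting at $s_i$. Assign one symbol to each path, and consider the determinant of the vectors on their last links. Set the coefficients along the paths to $1$ and all others to $0$. The determinant becomes $\pm1$, so it is a nonzero polynomial.

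The product of these determinants over all choices is nonzero, and its degree is less than a constant $q_0$. It therefore has a non-root with coordinates in any set of $q_0$ field elements. ∎

## Appendix B: Proof of Theorem 1

Bulletins, headers and secrets have $O(D^{k-1}w)=O(N^{1-1/k}\lambda^{1/k})$ bits. Each symbol has at least $N-h-w$ bits. This gives the bounds on $\rho$ and $\kappa$, and all operations take polynomial time.

To bound the error, define an *ideal execution* on the same randomness. Node $v_j$ accepts a bulletin exactly when $(\Pi_i,T_j,\dots,T_n)$ is unaltered. It accepts a packet exactly when the packet is correct and it holds the bulletins involved.

An honest node's coefficient vectors involve only sources whose bulletins it forwards, and its downstream neighbours accept those copies. Thus Lemma 4 applies, and the ideal execution decodes correctly.

Whatever an ideal test accepts also passes the real test. The executions therefore coincide unless, in the ideal execution, some rejected item would pass its real test. There are two cases.

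- *A bulletin.* The ideal execution depends on an honest node's map $H_{i,j}$ only through $T_j$. By pairwise independence, an altered copy passes with probability at most $2^{-w}$.
- *A payload.* For honest $v$, the one-time pads make the ideal execution independent of $\alpha_{1,v},\dots,\alpha_{k,v}$. An incorrect payload satisfies (1) only if the nonzero form $y-\sum_jc_jx_j$ vanishes at these vectors. By the Schwartz–Zippel lemma, this has probability at most $k2^{-w}$.

There are $O(1)$ tests, so the error is at most $2^{-\lambda}$ when $C_0$ is large enough. ∎

## Appendix C: Proof of Theorem 2

The adversary will control $a$. He samples several plausible values of the secret $K_{1,v}$, invents an input consistent with all of them, and runs $a$'s honest encoder on that input. We show that the true secret often reacts like one of the samples, and that $t_3$ then almost always fails.

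We use the following counting bound.

**Lemma 6.** *Let $M$ be a uniform $\ell$-bit string independent of $S$. Suppose some function of $(W,S)$ equals $M$ with probability at least $1-2^{-10}$. Then every conditional distribution $Q$ satisfies*
$$\Pr\big[Q(W\mid S)>2^{7-\ell}\big]<0.01.$$

*Proof.* For each $s$, at most $2^{\ell-7}$ values $w$ have $Q(w\mid s)>2^{7-\ell}$. They decode to at most that many messages. The probability is therefore at most $2^{-7}+2^{-10}$. ∎

Put $\theta=\rho+8$, and suppose for a contradiction that
$$\theta\min\{\theta,\kappa\}\le N\lambda/100.\tag{4}$$
Note that $N\ge100\theta\ge800$. Treating surplus message bits as private coins, assume that $M_1$ and $M_2$ have exactly $2N-\rho$ and $N-\rho$ bits.

Let $\Omega_1$ comprise the message, secrets and coins of $s_1$. Let $\Omega_2$ comprise those of $s_2$, together with the coins of all non-source nodes. These two variables are independent. In an honest run, define:

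- $U$: the packet on $(s_1,a)$ together with $K_{1,a}$;
- $X$: the packet on $(s_1,v)$;
- $K=K_{1,v}$, and $K'$: the secret $K_{2,v}$ together with the coins of $v$;
- $Y=f(U,\Omega_2)$: the packet on $(a,v)$, and $R=(Y,K')$;
- $B=g(X,K,Y,K')$: the packet on $(v,b)$.

The function $f$ depends on $\Omega_2$ only through data available to $a$. Let $P$ be the law of the honest run. Let $\mu$ and $\nu$ be the uniform distributions on the alphabets of $U$ and $(X,K)$. Put
$$\Gamma(y,k'\mid u)=P[f(u,\Omega_2)=y,\ K'=k'],\qquad \pi(y,k')=2^{-N}P[K'=k'].$$

**Step 1: What the destinations force.** We claim that each of the following holds with probability at least $0.99$:
$$P(U,X,K)\le2^{\theta-1}\mu(U)\nu(X,K),\tag{5}$$
$$\mu\{u:f(u,\Omega_2)=Y\}\le2^{\theta-1-N},\tag{6}$$
$$\Gamma(R\mid U)\le2^{\theta-1}\pi(R),\tag{7}$$
$$|\{y:g(X,K,y,K')=g(X,K,Y,K')\}|\le2^{\theta-1}.\tag{8}$$

Silencing $u_1$ or $u_2$, that is, making it send zeros, does not affect the variables above.

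Let $S_1$ consist of $\Omega_2$ and all secrets of $s_1$. It is independent of $M_1$. When $u_1$ is silent, $t_1$ decodes $M_1$ from $(Y,X,S_1)$, and hence also from $S_1$ and the packets on $(s_1,a)$ and $(s_1,v)$. Apply Lemma 6 with $\ell=2N-\rho$.

- For (5), let $W$ be those two packets and let $Q$ be their law given $(K_{1,a},K)$.
- For (6), let $W=(Y,X)$ and $Q(y,x\mid S_1)=2^{-N}\mu\{u:f(u,\Omega_2)=y\}$.

Let $S_2$ consist of $\Omega_1$, all secrets of $s_2$, and the coins of the non-source nodes. It is independent of $M_2$. When $u_2$ is silent, $t_2$ decodes $M_2$ from $(B,S_2)$, and hence also from $(Y,S_2)$. Apply Lemma 6 with $\ell=N-\rho$.

- For (7), let $W=Y$ and let $Q$ be its law given $(U,K')$.
- For (8), let $W=B$ and let $Q$ be the law of $g(X,K,y,K')$ for uniform $y$.

This proves the claim. Call a triple $(X,K,R)$ *passing* if it satisfies (8). This property takes the place of "$v$ accepts $Y$" for an arbitrary code.

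Now suppose $a$ sends zeros to $t_3$. Then $t_3$'s estimate of $M_1$ is a function $\psi(B,X_3,S_1)$, where $X_3$ is the packet on $(s_1,t_3)$. Let
$$\mathcal B=\{\beta\in\{0,1\}^N:\psi(\beta,X_3,S_1)=M_1\}.$$
This set is determined by $(\Omega_1,\Omega_2)$. For fixed $S_1$, the function $\psi$ divides $2^{2N}$ pairs among $2^{2N-\rho}$ equally likely messages. The number of pairs assigned to $M_1$ is at least $|\mathcal B|$, so $\mathbb E|\mathcal B|\le2^\rho$.

Let $P'$ be $P$ conditioned on (5). That event depends only on $\Omega_1$. Under $P'$, therefore, $\Omega_2$ keeps its law and remains independent of $\Omega_1$. Each of (6)–(8) fails with $P'$-probability at most $0.02$, and
$$P'(u,x,k)\le2^\theta\mu(u)\nu(x,k)\ \text{ for all }u,x,k,\qquad \mathbb E'|\mathcal B|\le2^\theta.\tag{9}$$

**Step 2: The attack.** Let $t=\lceil4\theta/\lambda\rceil$. The adversary sees $(U,X)$ and proceeds as follows.

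1. Draw $K_1,\dots,K_t$ independently from $P'(K\mid U,X)$, and put $L=(X,K_1,\dots,K_t)$.
2. Draw $\tilde U$ from the posterior $P'(U\mid L)$ of this experiment.
3. Send $\tilde Y=f(\tilde U,\Omega_2)$ to $v$, and zeros to $t_3$.

If $P'(U,X)=0$, he acts arbitrarily. We analyse the attack conditional on (5), and continue to write $P'$ for the joint law. Put $\tilde R=(\tilde Y,K')$.

Since $(\tilde U,L)$ has the same law as $(U,L)$,
$$(\tilde U,X,K_j,\Omega_2)\ \text{ has the law of }\ (U,X,K,\Omega_2)\quad\text{for each }j.\tag{10}$$

**Step 3: The invented input is spread out.** Entropies are taken under $P'$. Let $\mathcal U$ be the alphabet of $U$. By (9), $H(U\mid X,K)\ge\log|\mathcal U|-\theta$. Hence
$$\log|\mathcal U|-H(U\mid X)\le\theta,\qquad I(U;K\mid X)\le\min\{\theta,\kappa\}.$$
The samples are independent given $(U,X)$, so $I(U;K_1,\dots,K_t\mid X)\le t\,I(U;K\mid X)$. Put $\Lambda=\log\big(P'(\tilde U\mid L)/\mu(\tilde U)\big)$. By (4),
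$$\mathbb E'\Lambda=\log|\mathcal U|-H(U\mid L)\le\theta+t\min\{\theta,\kappa\}\le2\theta+0.04N\le0.06N.$$
The negative part of $\Lambda$ has mean at most $\mathbb E'\log(1+2^{-\Lambda})\le1$, by Jensen's inequality. Markov's inequality now gives $P'[\Lambda>N/2]<0.13$.

Let $E$ be the event that $\Lambda\le N/2$ and that (6) and (7) hold with $\tilde U,\tilde Y,\tilde R$ in place of $U,Y,R$. By (10), $P'(E)\ge0.83$. Let $P''$ be $P'$ conditioned on $E$.

**Step 4: The forgery often passes.** Given $(U,L,\tilde U)$, the variable $\tilde R$ has law $\Gamma(\cdot\mid\tilde U)$ under $P'$. Using (7) on $E$ and summing over $\tilde U$, we obtain
$$P''_{U,X,\tilde R,K_1,\dots,K_t}(u,x,r,k_1,\dots,k_t)\le2^\theta P'(u,x)\,\pi(r)\prod_jP'(k_j\mid u,x).$$
Without the factor $2^\theta$, the right side is a probability distribution. The relative entropy of the left side with respect to it is therefore at most $\theta$.

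Apply the chain rule, discard the nonnegative term for $(U,X,\tilde R)$, and use subadditivity of entropy. For some $j$,
$$D\big(P''_{U,X,\tilde R,K_j}\,\big\|\,P''_{U,X,\tilde R}\,P'_{K\mid U,X}\big)\le\theta/t\le\lambda/4.\tag{11}$$

Under $P'$, the true secret $K$ is independent of $(L,\tilde U,\Omega_2)$ given $(U,X)$. The event $E$ is determined by $(L,\tilde U,\Omega_2)$. The second distribution in (11) is thus exactly $P''_{U,X,\tilde R,K}$.

By (10), the triple $(X,K_j,\tilde R)$ is passing with $P''$-probability at least $1/2$. Let $p$ be the $P''$-probability that $(X,K,\tilde R)$ is passing. Data processing in (11) gives $\frac12\log(1/p)-1\le\lambda/4$. Consequently,
$$P'[E,\ (X,K,\tilde R)\text{ passing}]\ge p/2\ge2^{-\lambda/2-3}.\tag{12}$$

**Step 5: A passing forgery defeats $t_3$.** Fix $(\Omega_1,\Omega_2,L)$. Then $\tilde U$ has law $P'(\cdot\mid L)$. By $\Lambda\le N/2$ and (6), every $y$ satisfies
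$$P'[E,\ \tilde Y=y\mid\Omega_1,\Omega_2,L]\le2^{N/2}\,2^{\theta-N}.$$
Destination $t_3$ decodes correctly only if $g(X,K,\tilde Y,K')\in\mathcal B$. By (8), at most $2^\theta|\mathcal B|$ values of $\tilde Y$ have this property and give a passing triple. Using (9),
$$P'[E,\ (X,K,\tilde R)\text{ passing},\ t_3\text{ correct}]\le2^{3\theta-N/2}\le2^{-\lambda}.\tag{13}$$

Since $\lambda\ge10$, the bound in (12) is at least $4\cdot2^{-\lambda}$. Subtracting (13), we find that $t_3$ errs with $P'$-probability at least $3\cdot2^{-\lambda}$. Event (5) has probability at least $0.99$, so the unconditional error exceeds $2^{-\lambda}$. This contradiction proves the theorem. ∎

## Appendix D: Proof of Corollary 2.1

For achievability, apply Theorem 1 with $k=2$ and $N$ a sufficiently large constant multiple of $\lambda/\epsilon^2$.

For the converse, run $10^4$ independent copies of the given code in parallel. Any attack induces an attack on each copy, because the adversary can simulate the others. By the union bound, the new code has parameters
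$$N'=10^4N,\qquad \kappa'=10^4\kappa,\qquad \rho'\le\epsilon N',\qquad \lambda'=\lambda-14\ge\max\{14,\lambda/2\}.$$
Also $\rho'+8\le N'/100$.

If $\lambda'>N'/4$, then Theorem 2 with error $2^{-N'/4}$ gives $(N'/100)^2>(N')^2/400$, which is false. So the theorem applies with $\lambda'$. It gives $(\rho'+8)^2>1400$, hence $\rho'\ge8$ and $\rho'+8\le2\epsilon N'$. Substituting this bound into the theorem yields
$$N'>\frac{\lambda'}{400\epsilon^2},\qquad \kappa'>\frac{\lambda'}{200\epsilon}.\qquad∎$$

## Appendix E: Proofs of Lemma 5 and Theorem 3

**Proof of Lemma 5.** The true sum and witness satisfy every check.

In test (a), a false sum passes only if a nonzero bilinear form vanishes at two independent uniform vectors. This has probability at most $2^{1-w}$.

In test (b), the true polynomials have coefficients in $[0,D^34^w)$. A false polynomial in the witness therefore differs from the true one modulo $q$. The two agree at the uniform point $(\sigma_e,\tau_{e'})$ with probability at most $4D/q=O(2^{-w})$. If all the polynomials are true, then (2) says that $\|y_0-\sum_{e\in J}\beta_ey_e\|^2=0$ over the integers. So the sum is true. ∎

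**Proof of Theorem 3.** We check the parameters, then the seals, then the error probability.

*Parameters.* In (a), shares, records, bulletins and secrets have $O(Dw)=O(\sqrt{N\lambda})$ bits. Each symbol has at least $N-h-w$ bits.

In (b), $\log q=O(w)$, so these objects and the witnesses have $O(D^2w)$ bits. Apply Lemma 4 over $\mathbb Q$ with coefficients in $\{1,\dots,q_0\}$. Every coefficient vector then has nonnegative integer entries with sum at most $2^{C_1}$, for a constant integer $C_1$. Take $C_0>C_1$.

Use only $d=\lfloor(N-h)/(Dw)\rfloor\le D^2$ entries of each array, the others being zero. Give source symbols entries below $2^{Dw-C_1}$. Every correct payload then fits in a packet, and each symbol carries
$$d(Dw-C_1)\ge N-h-Dw-C_1D^2$$
bits. Thus $\rho,\kappa=O(D^2w)=O(N^{2/3}w^{1/3})$. Both codes are efficient.

*Seals.* We use three facts.

(S1) The share of $p$ is independent of $\Delta$, and (3) is equivalent to
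$$S'-A\alpha'-\gamma'=\Delta(S-A\alpha-\gamma).$$
A pair $(S,S')$ other than the prescribed one, chosen without further information about $\Delta$, passes with probability at most $1/|F|$.

(S2) The share of $u$ together with one honest seal is independent of $\alpha$. Indeed, $\gamma$ masks $S$, and (3) determines $S'$.

(S3) For uniform $\alpha$, the values $A\alpha+\gamma$ at distinct row vectors $A$ are uniform and pairwise independent. Given its share and at most one honest seal, $u$ guesses the value at an unsealed row with probability at most $1/|F|$.

*Error probability.* Let $u$ be the adversarial relay. If there is none, every test passes. Define an ideal execution in which bulletins are treated as in Appendix B and all nonempty packets from honest nodes are accepted. A packet from $u$ is accepted exactly when both of the following hold:

- the receiver holds the bulletins of the dealers named;
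- apart from the bulletins, the packet is the one prescribed for some dealer and some set $J$ of nonempty inputs of $u$.

By induction along the network, every accepted packet is correct and properly sealed. Honest relays forward the bulletins needed to read their records. By Lemma 5, every packet accepted in the ideal execution also passes the real tests. A relay holding no bulletin has accepted nothing, so its empty packet correctly stands for $(0,0)$. Lemma 4 now shows that the ideal execution decodes correctly.

In this execution, honest nodes use their shares only to make their own seals, and the bulletins conceal all other shares by one-time pads. The adversary's view therefore depends on the dealers' choices only through $u$'s shares and the honest seals.

Consider a packet from $u$ that passes check 1 but is rejected by the ideal rule. At least one of three cases holds.

- One of its own seals is not the prescribed one. By (S1), check 2 passes with probability at most $1/|F|$.
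- The record of some $e\in J$ is not a record sent on $e$. The tail of $e$ is honest and uses each seal at most once. By (S3), check 3 passes with probability at most $1/|F|$.
- All records are genuine, but the payload or witness is false. By (S2), the probes are independent of the adversary's view. By Lemma 5, check 4 passes with probability $O(2^{-w})$.

Altered bulletins are bounded as in Appendix B. Since $|F|\ge2^w$ and there are $O(1)$ tests, the real and ideal executions differ with probability $O(2^{-w})$. This is at most $2^{-\lambda}$ when $C_0$ is large enough. ∎
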